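\documentclass[10pt,onecolumn,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Cc}{\mathcal{C}_{\Sigma}^{\mathrm{c}}}
\newcommand{\Cnc}{\mathcal{C}_{\Sigma}^{\mathrm{nc}}}

\begin{document}
\title{On the Capacity of Rayleigh Fading Multiple Access Channels with Asymmetric Noisy State Information at the Encoders: The Limits of Multiuser Diversity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the single-antenna Rayleigh fading multiple access channel in which $K$ users share a total power $P$, the receiver knows the fading, and each encoder observes its own coefficient in independent white Gaussian noise at signal-to-noise ratio $\kappa$. For i.i.d.\ fading, with causal or noncausal observations, the sum-rate capacity is shown to lie within a universal constant of $\log\big(1+P(1+\min\{\frac{\kappa}{1+\kappa}\log K,\kappa\})\big)$. It is thus bounded in $K$ for every finite $\kappa$, whereas it grows as $\log\log K$ with noiseless observations. The formula is extended to Gauss--Markov fading. For stationary fading with a spectral density and noncausal observations, the sum-rate capacity is bounded in $K$ if and only if the density is essentially bounded. For the Clarke--Jakes spectrum it equals $\frac23\log\log K+O(1)$. The loss comes from the independence of the noises: under i.i.d.\ fading, the $\log\log K$ growth returns if all encoders share one noisy observation of all the coefficients, even though the receiver does not see that observation.
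\end{abstract}

\section{Introduction and Literature Review}
Fading is the main physical example of a channel governed by a state process. For a single user and independent identically distributed (i.i.d.) states, the capacity with channel state information at the transmitter (CSIT) was found in \cite{Shannon} for causal CSIT and in \cite{GP} for noncausal CSIT. Noisy CSIT and noisy state information at the receiver (CSIR) are treated in \cite{Salehi,Caire}. For Gaussian fading channels, the capacity has a simple power-control form when the CSIT is a function of the CSIR \cite{Caire}. Otherwise one generally has only bounds; see \cite{Kramer} for a recent account.

In the multiple access channel (MAC), the best known benefit of CSIT is \emph{multiuser diversity}. With perfect state information, the sum-rate capacity is achieved by letting the strongest user transmit \cite{Knopp,TseHanly}. For $K$ Rayleigh fading users and a fixed total power, it grows as $\log\log K$ \cite{Viswanath}. This growth persists when each user knows only its own coefficient and transmits above a threshold \cite{ShamaiTelatar,QinBerry}. MACs with partial CSIT are studied in \cite{Das,Jafar}, and \cite{Como} gives the capacity region for i.i.d.\ states when each encoder sees a function of the state known to the receiver. In \cite{Scarlett}, the rate of a training and scheduling scheme for the block fading MAC is optimized, and its diversity gain is found to be limited by the training overhead. For broadcast channels, imperfect CSIT is known to reduce the degrees of freedom \cite{LSW}.

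The work closest to this paper is that of \c{S}en, Como, Y\"uksel and Alajaji \cite{Sen} (see also \cite{SenJ,Miretti}). There, the receiver knows the state and the encoders see it through independent noises, so the receiver does not know what the encoders have seen. For two users, finite alphabets, i.i.d.\ states and causal CSIT, they prove that independent Shannon strategies achieve the sum-rate capacity. Their formula is an optimization over distributions on functions, and it does not show how much the receiver's ignorance costs. We determine this cost for the single-antenna Rayleigh fading MAC with Gaussian observation noise. Our results are the following, where $\kappa$ is the signal-to-noise ratio of the observations.
\begin{itemize}
\item For i.i.d.\ and Gauss--Markov fading with equal powers, we find the sum-rate capacity within a universal constant, for all values of $K$, power, $\kappa$ and coherence time $T$. As $K\to\infty$, the power gain due to CSIT saturates at order $1+\kappa T^2$. Any amount of private noise therefore makes multiuser diversity bounded (Corollary~\ref{cor-gm}).
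\item If the fading has a bounded spectral density, the entire capacity region is close to the region without CSIT. The total distance is bounded independently of $K$ and of the powers (Corollary~\ref{cor-region}).
\item With noncausal CSIT, multiuser diversity is unbounded exactly when the spectral density is unbounded (Corollary~\ref{cor-iff}). For the Clarke--Jakes spectrum, the sum-rate capacity is $\frac23\log\log K+O(1)$ with causal or noncausal CSIT (Corollary~\ref{cor-jakes}).
\item For i.i.d.\ fading, if all encoders share the same noisy observation of all coefficients, the receiver's ignorance costs nothing as $K\to\infty$ (Theorem~\ref{thm-common}).
\end{itemize}
To our knowledge, no earlier converse rules out $\log\log K$ growth when the receiver has complete CSIR and the CSIT, of fixed quality, comes at no cost.

The saturation has a simple heuristic explanation. Choosing the best of $K$ observations gains about $\log\log K$ nats, but it leaves the receiver with order $\log K$ nats of uncertainty about who is transmitting. A converse, however, must also cover soft power control, flash signalling and precoding across time. Ours starts from the conditional independence used in \cite{Sen} and adds two steps. We first split the fading into a part that the encoder cannot predict and a part that is independent of the receiver's CSIR. We then pass the second part through an auxiliary channel with \emph{Laplace} noise, in which we show that each user has a finite capacity per unit energy \cite{Verdu}. The analysis of this channel uses the converse method of \cite{GP} and the Lipschitz comparison of log-densities from \cite{PW}.

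Section~\ref{sec-main} states the problem, proves inner and outer bounds, and derives the capacity results. Section~\ref{sec-common} treats a shared observation, and Section~\ref{sec-conc} concludes.

We use the following notation. Logarithms are natural, $x_+=\max\{x,0\}$, and $v_{[t]}=(v_1,\dots,v_t)$. For a set $\A$ of users, $R(\A)=\sum_{k\in\A}R_k$, and similarly for $P(\A)$. Entropy, differential entropy, binary entropy and relative entropy are denoted by $H$, $h$, $h_b$ and $D$. We write $\CN$ for circularly symmetric Gaussian laws, and $\varphi$, $\Phi$ for the real standard normal density and distribution function. An integral in $\omega$ is over $[-\pi,\pi]$ with respect to $d\omega/2\pi$, and $\|f\|_\infty$ is the essential supremum of $f$.

\section{On the Capacity of the Fading MAC with Asymmetric Noisy CSIT and Complete CSIR}\label{sec-main}
Consider $K$ users with independent, uniformly distributed messages $\mathbf W=(W_1,\dots,W_K)$. The channel output and the observation of encoder $k$ at time $t$ are
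\begin{equation}
Y_t=\sum_{k=1}^K S_{k,t}X_{k,t}+N_t,\qquad U_{k,t}=S_{k,t}+V_{k,t}.\label{eq-model}
\end{equation}
The $N_t$ are i.i.d.\ $\CN(0,1)$, and the $V_{k,t}$ are i.i.d.\ $\CN(0,1/\kappa)$ with $0<\kappa<\infty$. The fading processes $\{S_{k,t}\}_t$ are independent across users. Each is stationary, zero-mean and circularly symmetric Gaussian, with unit variance and spectral density $f$:
\[
r(\tau):=\E[S_{k,t+\tau}\overline{S_{k,t}}]=\int e^{i\tau\omega}f(\omega).
\]
The messages, the fading $\mathbf S$, the observation noises $\mathbf V$ and the channel noise are mutually independent. The case $f\equiv1$ of i.i.d.\ fading is the Gaussian form of the model in \cite{Sen}.

\begin{definition}
A \emph{causal} code of block length $n$ consists of encoders $X_{k,t}=\phi_{k,t}(W_k,U_{k,[t]})$ with $\sum_{t=1}^n\E|X_{k,t}|^2\le nP_k$, and a decoder $\psi(Y_{[n]},\mathbf S_{[n]})$. In a \emph{noncausal} code, $X_{k,t}=\phi_{k,t}(W_k,U_{k,[n]})$. A rate vector is achievable if there are codes with at least $e^{nR_k}$ messages for user $k$ whose average error probability tends to zero. When $P_k=P/K$ for all $k$, the suprema of the achievable sum rates are denoted by $\Cc(K)\le\Cnc(K)$.
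\end{definition}

Without CSIT, the capacity region is the polymatroid $\mathcal C_0=\{R\ge0:R(\A)\le c_0(\A)\text{ for all }\A\}$, where $c_0(\A)=\E\log(1+\sum_{k\in\A}P_k|S_{k,1}|^2)$; see \cite{TseHanly}. Since $\E\log|S_{k,1}|^2>-0.58$, the concavity of the logarithm and the convexity of $x\mapsto\log(1+Pe^x)$ give
\begin{equation}
c_0(\A)\ge\E\log(1+P(\A)|S_{1,1}|^2)\ge\log(1+P(\A))-0.58.\label{eq-nocsit}
\end{equation}

The inner bound lets each user decide from a linear statistic whether to transmit during a block.

\begin{definition}\label{def-rule}
A \emph{selection rule} is an integer $\ell\ge1$ together with a nonzero, finitely supported complex sequence $a=(a_\tau)_{\tau\in\mathbb Z}$. It is causal if $a_\tau=0$ for $\tau>1$. Put
\[
Q_k=\sum_\tau a_\tau U_{k,\tau},\qquad v=\E|Q_k|^2,\qquad \beta=\min_{1\le t\le\ell}\big|\E[S_{k,t}\overline{Q_k}]\big|^2 .
\]
With $\|a\|^2=\sum_\tau|a_\tau|^2$, the \emph{gain} of the rule is
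\[
g=\min\Big\{\frac{\beta}{v}\log K,\ \frac{\kappa\ell\beta}{\|a\|^2}\Big\}.
\]
\end{definition}

\begin{theorem}[Inner Bound]\label{thm-inner}
For every selection rule, $\Cnc(K)\ge\log(1+P(1+g))-11$. If the rule is causal, the same bound holds for $\Cc(K)$.
\end{theorem}

We first bound the receiver's uncertainty about a threshold decision.

\begin{lemma}\label{lem-thr}
Let $0<s<1$ and $u\ge1$. Let $x=x_0+sx_1$, where $x_0$ and $x_1$ are independent centered real Gaussian variables with variances $1-s^2$ and $1$. Then
\[
H(1_{\{x\ge u\}}\mid x_0)\le\Phi(-u)\,su\,(7+su).
\]
\end{lemma}
\begin{proof}
We claim that $h_b(\Phi(\zeta))\le\varphi(\zeta)(3+|\zeta|/2)$ for all real $\zeta$. For $|\zeta|\le1$, this follows from $\log2\le3\varphi(1)$. For $\zeta\ge1$, the bounds $h_b(q)\le q\log(e/q)$ and $\Phi(-\zeta)\le\varphi(\zeta)/\zeta$ give
\[
h_b(\Phi(\zeta))\le\frac{\varphi(\zeta)}{\zeta}\Big(1+\log\sqrt{2\pi}+\log\zeta+\frac{\zeta^2}2\Big)\le\varphi(\zeta)\Big(3+\frac\zeta2\Big).
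\]
The case $\zeta\le-1$ is symmetric.

Now take $\zeta=(u-x_0)/s$, so that the conditional entropy equals $\E h_b(\Phi(\zeta))$. Since $\varphi(\zeta)/s$ is the density of $x$ at $u$ given $x_0$, Bayes' rule gives
\[
\E\big[\varphi(\zeta)(3+|\zeta|/2)\big]=s\varphi(u)\,\E\big[3+|x_1|/2\ \big|\ x=u\big]\le s\varphi(u)(7+su)/2 .
\]
Here we used that, given $x=u$, the variable $x_1$ has mean $su$ and variance at most $1$. The lemma follows from the standard bound $\varphi(u)\le2u\Phi(-u)$ for $u\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-inner}]
Put $b=\beta/v\le1$, $s^2=\|a\|^2/(\kappa v)$ and $m=\min\{\log K,\ell/s^2\}$, so that $g=bm$. If $b=0$ or $m<64$, the claim follows from (\ref{eq-nocsit}). Otherwise $s<1$, and we set $u=\sqrt m/8\ge1$.

\textbf{\textit{Groups}}
Let $u_j=2^{-j}u$, and let $J$ be the least integer with $u_J<1$. Form disjoint groups of users, numbered $0,\dots,J$. Group $j<J$ has $K_j=\lceil1/\Phi(-u_j)\rceil$ members, and group $J$ has one. Since $J\le2u$ and $K_j\le6ue^{u^2/2}$, this takes at most $1+12u^2e^{u^2/2}\le e^{64u^2}\le K$ users. The other users are silent.

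A user $k$ in group $j<J$ is active, written $B_k=1$, if $\sqrt{2/v}\,\mathrm{Re}\,Q_k\ge u_j$. The user in group $J$ is always active. For $j<J$, the expected number $K_j\Phi(-u_j)$ of active users in group $j$ lies in $[1,6/5]$.

\textbf{\textit{Codebook Generation and Encoding}}
Each user draws codewords $\tilde X_{k,[n]}$ with i.i.d.\ $\CN(0,1)$ entries. Time is divided into blocks of length $\ell$, and $B_k$ is recomputed in each block from the correspondingly shifted statistic. A user in group $j$ sends $B_k\sqrt{p_j}\,\tilde X_{k,t}$, where $p_j=2^{-j}P/3$. The boundedly many blocks that would need observations outside $\{1,\dots,n\}$ are left unused. The encoders are causal if the rule is causal.

The expected total power is at most $0.8P$. After time-sharing among the $K$ cyclic relabelings of the users, each user has expected power at most $0.8P/K$. The random codebooks therefore meet the power constraints with probability tending to one.

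\textbf{\textit{Decoding and Error Analysis}}
Let $\tilde{\mathbf X}$, $Y$ and $\mathbf B$ be the variables of one block. Within this proof, $\mathbf S$ denotes the fading values on that block and on the shifted support of $a$. Let $\imath_\A$ be the information density whose mean is $I_\A=I(\tilde{\mathbf X}_\A;Y|\tilde{\mathbf X}_{\A^c},\mathbf S)$. With $n'$ blocks and $\delta>0$, the decoder looks for a unique message vector such that, for every nonempty $\A$, the sum of $\imath_\A$ over the blocks exceeds $n'(I_\A-\delta)$.

A stationary Gaussian process with a spectral density is mixing. By the ergodic theorem, the true message vector therefore passes with probability tending to one. For a vector that is wrong exactly on $\A$, the codewords indexed by $\A$ have independent blocks and are independent of the remaining variables. Hence $\E\exp(\sum\imath_\A)\le1$, and this vector passes with probability at most $e^{-n'(I_\A-\delta)}$.

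By the union bound, rates with $\ell R(\A)<I_\A$ for all $\A$ containing a user of positive rate are achievable. Since the $\tilde X_k$ are independent, $\A\mapsto I_\A$ is a polymatroid rank function. Sum rates arbitrarily close to $I(\tilde{\mathbf X};Y|\mathbf S)/\ell$ are therefore achievable.

\textbf{\textit{Evaluation of the Rate}}
As $\tilde{\mathbf X}$ is independent of $(\mathbf S,\mathbf B)$,
\begin{equation}
I(\tilde{\mathbf X};Y|\mathbf S)\ge I(\tilde{\mathbf X};Y|\mathbf S,\mathbf B)-H(\mathbf B|\mathbf S).\label{eq-genie}
\end{equation}
Apply Lemma~\ref{lem-thr} to $x=\sqrt{2/v}\,\mathrm{Re}\,Q_k$, with $x_0$ its fading part. Since $su\le\sqrt\ell/8$,
\begin{equation}
H(\mathbf B|\mathbf S)\le\frac65\sum_{j\ge0}su_j(7+su_j)=\frac65\Big(14su+\frac43s^2u^2\Big)\le2.2\,\ell.\label{eq-HB}
\end{equation}

Let $j^*$ be the first group that contains an active user, and let $k^*$ be its first active user. Then $\Pr(j^*\ge j)\le e^{-j}$, so $\E j^*\le1/(e-1)$. For $1\le t\le\ell$, write $S_{k,t}=\theta_tQ_k/\sqrt v+\Delta$, where $|\theta_t|^2\ge b$ and $\Delta$ is circularly symmetric and independent of $(Q_1,\dots,Q_K)$. Subharmonicity of $\log|z|$ gives
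\begin{equation}
\E\log|z+\Delta|^2\ge\log|z|^2\quad\text{for all }z\in\mathbb C.\label{eq-subh}
\end{equation}
Thus $\E[\log|S_{k^*,t}|^2\mid j^*=j]\ge\log(bu_j^2/2)$ for $j<J$. The same holds for $j=J$, because the left side is then $\E\log|S_{1,1}|^2>\log\frac12$. Consequently,
\[
\frac1\ell I(\tilde{\mathbf X};Y|\mathbf S,\mathbf B)\ge\min_t\E\log\big(p_{j^*}|S_{k^*,t}|^2\big)\ge\log\frac{Pbu^2}{6}-\frac{\log8}{e-1}\ge\log(Pg)-7.2 .
\]
By (\ref{eq-genie}) and (\ref{eq-HB}), the sum-rate capacity is at least $\log(Pg)-9.4$. It is also at least $\log(1+P)-0.58$ by (\ref{eq-nocsit}). The larger of these two numbers exceeds $\log(1+P+Pg)-11$.
\end{proof}

We turn to the outer bound, which is the main result. It holds even if the encoders know much more than in (\ref{eq-model}).

\begin{definition}\label{def-side}
Side information $\Omega_1,\dots,\Omega_K$ is \emph{admissible} if $\Omega:=(\mathbf S,\Omega_1,\dots,\Omega_K)$ is independent of $(\mathbf W,\mathbf V,N_{[n]})$ and each $\Omega_k$ is independent of the process $S_k$. Encoder $k$ may then use $(W_k,U_{k,[n]},\Omega_k)$ at all times.
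\end{definition}

For example, each encoder may know the fading of all the other users exactly. Define
\begin{equation}
\varepsilon(\Lambda)=\int\frac{\kappa\,(f(\omega)-\Lambda)_+^2}{1+\kappa f(\omega)},\qquad
\Gamma(K)=\inf_{\Lambda>0}\big\{\kappa\Lambda^2+\varepsilon(\Lambda)\log K\big\}.\label{eq-Gamma}
\end{equation}
Note that $\varepsilon(\Lambda)\le\int(f-\Lambda)_+\le1$, and that $\Gamma(K)\le\kappa\|f\|_\infty^2$ for every $K$.

\begin{theorem}[Outer Bound]\label{thm-outer}
Every rate vector achievable with noncausal codes and admissible side information satisfies, for every nonempty set $\A$ of users,
\[
R(\A)\le\log\Big(1+P(\A)\big(1+\Gamma(|\A|)\big)\Big)+7 .
\]
\end{theorem}

\begin{proof}
It suffices to treat $\A=\{1,\dots,K\}$. For any other $\A$, adjoin $(W_k,V_k)$, $k\notin\A$, to $\Omega$ and subtract the signals of these users from $Y$. Write $P=\sum_kP_k$, which we may assume positive. Fix a code and $\Lambda>0$, and put $\lambda=\kappa\Lambda^2$ and $\varepsilon=\varepsilon(\Lambda)$. A variable without a time index denotes a vector of length $n$.

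The first lemma shows that, up to controlled terms, the encoder is adapting to its own observation noise.

\begin{lemma}\label{lem-split}
On an enlarged probability space one can write $S_{k,t}=M_{k,t}+F_{k,t}+\Delta_{k,t}$, where:
\begin{itemize}
\item[(i)] The $M_{k,t}$ are i.i.d.\ $\CN(0,\lambda)$. The pairs $(V_k,M_k)$, $1\le k\le K$, are mutually independent, and are independent of $(\Omega,\mathbf W,N)$.
\item[(ii)] $F_{k,t}$ is zero-mean circularly symmetric Gaussian with variance at most $\varepsilon$.
\item[(iii)] $\Delta_{k,t}$ is independent of $X_{k,t}$, and $\E|\Delta_{k,t}|^2\le1+\lambda$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\Sigma$ and $\Sigma_1$ be the $n\times n$ Toeplitz covariance matrices with spectral densities $f$ and $\min\{f,\Lambda\}$. Then $0\preceq\Sigma_1\preceq\Lambda I$. Put
\[
M_k=\kappa\Sigma_1V_k+V_k',\qquad V_k'\sim\CN(0,\lambda I-\kappa\Sigma_1^2),
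\]
where the $V'_k$ are independent of each other and of everything else. This gives (i).

The cross-covariance of $S_k-M_k$ and $U_k$ is $\Sigma-\Sigma_1$, the Toeplitz matrix of $(f-\Lambda)_+$. Let $Q=\sum_{\tau=1}^na_\tau U_{k,\tau}$ and $\hat a(\omega)=\sum_\tau a_\tau e^{i\tau\omega}$. By the Cauchy--Schwarz inequality,
\[
\big|\E[(S_{k,t}-M_{k,t})\overline Q]\big|^2=\Big|\int(f-\Lambda)_+\,e^{it\omega}\,\overline{\hat a}\,\Big|^2\le\varepsilon\int\Big(f+\frac1\kappa\Big)|\hat a|^2=\varepsilon\,\E|Q|^2 .
\]
Define $F_{k,t}=\E[S_{k,t}-M_{k,t}\mid U_k]$, which is linear in $U_k$. The choice $Q=F_{k,t}$ gives (ii).

The estimation error $\Delta_{k,t}$ is independent of $U_k$, and its variance is at most $\E|S_{k,t}-M_{k,t}|^2=1+\lambda$. The pair $(\Delta_{k,t},U_k)$ is a function of $(S_k,V_k,V'_k)$, which by Definition~\ref{def-side} is independent of $(W_k,\Omega_k)$. Hence $\Delta_{k,t}$ is independent of $(W_k,U_k,\Omega_k)$, which proves (iii).
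\end{proof}

Let $p(y)=e^{-|y|}/2\pi$ be the Laplace density on $\mathbb C$, and let $\gamma$ be the law $\CN(0,1)$. The key inequality of the proof is the following.

\begin{lemma}\label{lem-key}
Let $(M,X)$ be any pair of complex random variables, and let $L\sim p$ be independent of them. Then
\[
D(P_{MX+L}\|p)\le D(P_M\|\gamma)+16\,\E|X|^2 .
\]
\end{lemma}
\begin{proof}
Assume that the right side is finite. Then $\E|M|^2<\infty$, so $Z=MX$ is integrable. Let $q=dP_M/d\gamma$ and
\[
\mathcal E=\big\{|X|\le|M|/8,\ \ \log q(M)\le1+|M|^2/4\big\}.
\]
Let $p_1$ and $p_2$ be the densities of $Z+L$ and $Z1_{\mathcal E}+L$. Since $p_1$ is a mixture of translates of $p$, both $\log p$ and $\log p_1$ are $1$-Lipschitz. Thus $\chi=\log(p_1/p)$ is $2$-Lipschitz, and
\begin{equation}
D(p_1\|p)=\E\chi(Z+L)\le\E\chi(Z1_{\mathcal E}+L)+2\E[|Z|1_{\mathcal E^c}]\le D(p_2\|p)+2\E[|Z|1_{\mathcal E^c}].\label{eq-k1}
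\end{equation}
The last step holds because $\E\chi(Z1_{\mathcal E}+L)=D(p_2\|p)-D(p_2\|p_1)$.

We have $|p(y-z)/p(y)-1|\le|z|e^{|z|}$ for all $y,z$, and $|Z|\le|M|^2/8$ on $\mathcal E$. Therefore
\begin{align}
D(p_2\|p)&\le\int\Big(\frac{p_2}{p}-1\Big)^2p\,dy\le\Big(\E\big[|X||M|e^{|M|^2/8}1_{\mathcal E}\big]\Big)^2\nonumber\\
&\le\E[|X|^21_{\mathcal E}]\;\E\big[|M|^2e^{|M|^2/4}1_{\mathcal E}\big]\nonumber\\
&\le\E[|X|^21_{\mathcal E}]\;e\!\int|m|^2e^{|m|^2/2}\,\gamma(dm)=4e\,\E[|X|^21_{\mathcal E}],\label{eq-k2}
\end{align}
where the last inequality uses the bound on $q$ in the definition of $\mathcal E$.

On $\mathcal E^c$ there are two cases. If $|X|>|M|/8$, then $2|Z|\le16|X|^2$. Otherwise $2|Z|\le|M|^2/4<\log q(M)-1$. Since $q\log q-q+1\ge0$,
\[
\E(\log q(M)-1)_+=\int(q\log q-q)_+\,d\gamma\le\int(q\log q-q+1)\,d\gamma=D(P_M\|\gamma).
\]
Hence $2\E[|Z|1_{\mathcal E^c}]\le16\E[|X|^21_{\mathcal E^c}]+D(P_M\|\gamma)$. Combining this with (\ref{eq-k1}), (\ref{eq-k2}) and $4e<16$ proves the lemma.
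\end{proof}

The term $D(P_M\|\gamma)$ is exactly what the Gel'fand--Pinsker converse subtracts. This gives a bound on the capacity per unit energy.

\begin{lemma}\label{lem-gp}
Let $M_1,\dots,M_n$ be i.i.d.\ $\CN(0,\lambda)$ and independent of $W$. Let $X_{[n]}$ have finite second moments and depend arbitrarily on $(W,M_{[n]})$. Let $Z_t=M_tX_t+\theta L_t$, where $\theta>0$ and the $L_t\sim p$ are i.i.d.\ and independent of $(W,M_{[n]},X_{[n]})$. Then
\[
I(W;Z_{[n]})\le\frac{16\lambda}{\theta^2}\sum_{t=1}^n\E|X_t|^2 .
\]
\end{lemma}
\begin{proof}
By rescaling $M_t$, $X_t$ and $Z_t$, we may assume $\lambda=\theta=1$. Put $M_{>t}=(M_{t+1},\dots,M_n)$, $\Theta_t=(W,M_{>t},Z_{[t-1]})$ and $d_t=I(W,M_{>t};Z_{[t]})$. Each $d_t$ is at most $\sum_\tau\E|M_\tau X_\tau|<\infty$, because $D(P_{z+L}\|p)\le|z|$. Also $d_0=0$ and $d_n=I(W;Z_{[n]})$. By the chain rule, and since $M_t$ is independent of $(W,M_{>t})$,
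\begin{align*}
d_t-d_{t-1}&=I(W,M_{>t};Z_t|Z_{[t-1]})-I(M_t;Z_{[t-1]}|W,M_{>t})\\
&\le I(\Theta_t;Z_t)-I(\Theta_t;M_t)\\
&\le\E D(P_{Z_t|\Theta_t}\|p)-\E D(P_{M_t|\Theta_t}\|\gamma).
\end{align*}
Since $L_t$ is independent of $(\Theta_t,M_t,X_t)$, Lemma~\ref{lem-key} applies conditionally on $\Theta_t$. It gives $d_t-d_{t-1}\le16\E|X_t|^2$, and summing over $t$ proves the lemma.
\end{proof}

We now return to the proof of Theorem~\ref{thm-outer}. Let the $L_t\sim p$ be i.i.d.\ and independent of everything else. Set $\theta=4\sqrt{\lambda P}$ and define the auxiliary output
\[
\tilde Y_t=\sum_kM_{k,t}X_{k,t}+\theta L_t .
\]
By Fano's inequality and the independence of $\mathbf W$ and $\Omega$, along a sequence of codes with vanishing error probability,
\begin{equation}
n(1-o(1))\sum_kR_k\le I(\mathbf W;Y|\Omega)+\log2\le I(\mathbf W;\tilde Y|\Omega)+I(\mathbf W;Y|\tilde Y,\Omega)+\log2.\label{eq-fano}
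\end{equation}

Given $\Omega$, the triples $(W_k,M_k,X_k)$ are independent across users. Moreover $M_k$ is still white Gaussian and independent of $W_k$, by Lemma~\ref{lem-split}(i). Apply the chain rule over the users, and reveal the triples of all other users in the $k$th term. Lemma~\ref{lem-gp}, used conditionally on $\Omega$, then gives
\begin{equation}
I(\mathbf W;\tilde Y|\Omega)\le\sum_kI\big(W_k;(M_{k,t}X_{k,t}+\theta L_t)_{t\le n}\,\big|\,\Omega\big)\le\frac{16\lambda}{\theta^2}\,nP=n.\label{eq-first}
\end{equation}

For the second term, put $\xi_{k,t}=(F_{k,t}+\Delta_{k,t})X_{k,t}$ and
\[
Z_t=\sum_k\big(\xi_{k,t}-\E[\xi_{k,t}|\Omega]\big)+N_t-\theta L_t .
\]
Then $Y_t-Z_t$ is a function of $(\tilde Y,\Omega)$. Also, $h(Y|\tilde Y,\Omega,\mathbf W)\ge h(N)=n\log\pi e$, as one sees by further conditioning on the inputs. Comparison with a scaled Laplace density shows that $h(Z_t)\le\log\big(\pi e^2(\E|Z_t|)^2/2\big)$. By the concavity of the logarithm,
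\begin{equation}
I(\mathbf W;Y|\tilde Y,\Omega)\le\sum_t\big(h(Z_t)-\log\pi e\big)\le n\log\frac{e\,\bar m^2}{2},\qquad\bar m:=\frac1n\sum_t\E|Z_t|.\label{eq-second}
\end{equation}

It remains to bound $\bar m$. Given $\Omega$, the $\xi_{k,t}$ are independent across $k$. Symmetrization with independent random signs $\sigma_k$, followed by the triangle inequality in $\ell_2$, gives
\begin{align*}
\E\Big|\sum_k\big(\xi_{k,t}-\E[\xi_{k,t}|\Omega]\big)\Big|&\le2\,\E\Big|\sum_k\sigma_k\xi_{k,t}\Big|\le2\,\E\Big(\sum_k|\xi_{k,t}|^2\Big)^{1/2}\\
&\le2\,\E\Big(\sum_k|\Delta_{k,t}X_{k,t}|^2\Big)^{1/2}+2\,\E\Big[\max_k|F_{k,t}|\Big(\sum_k|X_{k,t}|^2\Big)^{1/2}\Big]\\
&\le2\sqrt{(1+\lambda)\Pi_t}+2\sqrt{\varepsilon(1+\log K)\Pi_t},
\end{align*}
where $\Pi_t=\sum_k\E|X_{k,t}|^2$. The last step uses Lemma~\ref{lem-split}(iii) and the bound $\E\max_k|F_{k,t}|^2\le\varepsilon(1+\log K)$, which follows from Lemma~\ref{lem-split}(ii) and the union bound.

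Let $G=1+\lambda+\varepsilon\log K$. Both $1+\lambda$ and $\varepsilon(1+\log K)$ are at most $G$. Since $\E|N_t|\le1$, $\E|L_t|=2$ and $\sum_t\Pi_t\le nP$, we obtain
\[
\bar m\le1+8\sqrt{\lambda P}+4\sqrt{GP}\le1+12\sqrt{GP},
\]
and hence $\bar m^2\le145(1+GP)$. Now (\ref{eq-fano})--(\ref{eq-second}) yield
\[
\sum_kR_k\le1+\log(145e/2)+\log(1+GP)\le\log(1+GP)+7 .
\]
Taking the infimum over $\Lambda$ completes the proof.
\end{proof}

The two theorems give the following capacity results.

\begin{corollary}[I.i.d.\ and Gauss--Markov fading]\label{cor-gm}
Let $r(\tau)=\alpha^{|\tau|}$ with $0\le\alpha<1$. Put $T=1/(1-\alpha)$,
\[
G=\min\Big\{\frac{\kappa T}{1+\kappa T}\log K,\ \kappa T^2\Big\},\qquad C^*=\log\big(1+P(1+G)\big).
\]
Then, for all $K$, $P$, $\kappa$ and $\alpha$,
\[
C^*-17\le\Cc(K)\le\Cnc(K)\le C^*+9 .
\]
For i.i.d.\ fading ($T=1$), the constants may be replaced by $11$ and $7$. In particular, $\Cnc(K)\le\log(1+P(1+\kappa))+7$ for all $K$ in that case.
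\end{corollary}
\begin{proof}
Here $\|f\|_\infty=(1+\alpha)/(1-\alpha)\le2T$. Take $\Lambda=2T$ and $\Lambda\to0$ in (\ref{eq-Gamma}). Since $\varepsilon(\Lambda)\le2\kappa T/(1+2\kappa T)$, this gives $\Gamma(K)\le4G$, and the upper bound follows.

For the lower bound, let $\ell=\lfloor T\rfloor\ge T/2$, and let $a_\tau=1$ for $2-\ell\le\tau\le1$ and $a_\tau=0$ otherwise. This rule is causal. Since $\alpha^{\ell-1}\ge(1-1/\ell)^{\ell-1}\ge1/e$, we have $\beta\ge e^{-4}\ell^2$. Also $v\le\ell^2+\ell/\kappa$ and $\|a\|^2=\ell$. Thus $g\ge G/(4e^4)$, and Theorem~\ref{thm-inner} applies.

When $T=1$, the choices $\Lambda=1$ and $\Lambda\to0$ give $\Gamma(K)\le G$, and the same rule has $g=G$.
\end{proof}

\begin{corollary}[Capacity region]\label{cor-region}
Suppose that $\|f\|_\infty<\infty$, and let $K$ and $P_1,\dots,P_K$ be arbitrary. For every rate vector $R$ achievable with noncausal codes and admissible side information, there is an $R'\in\mathcal C_0$ with $R'_k\le R_k$ for all $k$ and
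\[
\sum_{k=1}^K(R_k-R'_k)\le\log\big(1+\kappa\|f\|_\infty^2\big)+8 .
\]
\end{corollary}
\begin{proof}
Let $d$ be the right side. Theorem~\ref{thm-outer} and (\ref{eq-nocsit}) give $R(\A)\le c_0(\A)+d$ for all $\A$. By a theorem of Edmonds \cite{Edmonds}, the maximum of $\sum_kR'_k$ over all $R'\le R$ in the polymatroid $\mathcal C_0$ equals $\min_\A\{c_0(\A)+R(\A^c)\}$. This is at least $\sum_kR_k-d$.
\end{proof}

\begin{corollary}[General spectra, noncausal CSIT]\label{cor-iff}
If $\|f\|_\infty=\infty$, then $\Cnc(K)\to\infty$ as $K\to\infty$. If $\|f\|_\infty<\infty$, then for all sufficiently large $K$,
\[
-14\le\Cnc(K)-\log\big(1+P(1+\kappa\|f\|_\infty^2)\big)\le7 .
\]
\end{corollary}
\begin{proof}
The upper bound is Theorem~\ref{thm-outer}. For the lower bounds, let $\omega_0$ be a Lebesgue point of $f$ with $f(\omega_0)>0$. Take $a_\tau=w_\tau e^{-i\tau\omega_0}$ with $w_\tau=(1-|\tau|/4\ell)_+$. In terms of the Fej\'er kernel $\mathcal F_\ell(x)=\sum_\tau w_\tau e^{-i\tau x}\ge0$,
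\[
\E[S_{k,t}\overline{Q_k}]=\int e^{it\omega}\mathcal F_\ell(\omega-\omega_0)f(\omega).
\]
This differs from $e^{it\omega_0}w_tf(\omega_0)$ by at most $\int\mathcal F_\ell(\omega-\omega_0)|f(\omega)-f(\omega_0)|$. The latter does not depend on $t$, and it tends to zero as $\ell\to\infty$ by the Fej\'er--Lebesgue theorem.

We have $w_t\ge3/4$ for $1\le t\le\ell$, and $\|a\|^2\le8\ell$. Hence $\kappa\ell\beta/\|a\|^2\ge\kappa f(\omega_0)^2/15$ for large $\ell$. For fixed $\ell$ and large $K$, the gain $g$ equals $\kappa\ell\beta/\|a\|^2$. Almost every point is a Lebesgue point, so $f(\omega_0)$ can be taken arbitrarily close to $\|f\|_\infty$. Both claims follow from Theorem~\ref{thm-inner}, since $11+\log15<14$.
\end{proof}

\begin{corollary}[Clarke--Jakes fading]\label{cor-jakes}
Let $r(\tau)=J_0(\omega_D\tau)$, where $J_0$ is the Bessel function and $0<\omega_D<\pi$. Then $\Cc(K)$ and $\Cnc(K)$ both equal $\frac23\log\log K+O(1)$ as $K\to\infty$, with implied constants depending on $P$, $\kappa$ and $\omega_D$.
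\end{corollary}
\begin{proof}
Here $f(\omega)=2(\omega_D^2-\omega^2)^{-1/2}$ for $|\omega|<\omega_D$, and $f=0$ elsewhere. Thus $\varepsilon(\Lambda)\le\int(f-\Lambda)_+=O(1/\Lambda)$. The choice $\Lambda=(\log K)^{1/3}$ gives $\Gamma(K)=O((\log K)^{2/3})$.

For the lower bound, use the causal rule $a_\tau=e^{-i\tau\omega_D}$ for $2-\ell\le\tau\le1$. Then
\[
\big|\E[S_{k,t}\overline{Q_k}]\big|=\Big|\sum_{j=t-1}^{t+\ell-2}e^{-ij\omega_D}J_0(j\omega_D)\Big| .
\]
Insert the expansion $J_0(x)=(2\pi x)^{-1/2}\big(e^{i(x-\pi/4)}+e^{-i(x-\pi/4)}\big)+O(x^{-3/2})$. The terms $j^{-1/2}e^{-2ij\omega_D}$ have bounded partial sums, by Abel summation, and the error terms are summable. The modulus is therefore at least $(2\pi\omega_D)^{-1/2}(\ell-1)/\sqrt{2\ell}-O(1)$, uniformly in $1\le t\le\ell$. So $\beta\ge c\ell$ for some $c>0$ and all large $\ell$.

Also $\|a\|^2=\ell$ and $v\le\ell\sum_{|j|<\ell}|r(j)|+\ell/\kappa=O(\ell^{3/2})$. Hence $g\ge c'\min\{\ell^{-1/2}\log K,\ \ell\}$ for some $c'>0$. Take $\ell=\lceil(\log K)^{2/3}\rceil$.
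\end{proof}

\begin{remark}
The Laplace noise cannot be replaced by Gaussian noise in Lemma~\ref{lem-key}. A shift by $MX$ produces a divergence of $|M|^2|X|^2$ in Gaussian noise, and this is not controlled by $|M|^2+|X|^2$. In Laplace noise the divergence is at most $|M||X|$, which is.
\end{remark}

\begin{remark}
The additive constants have not been optimized, and they exceed $\log\log K$ for any practical number of users. The results describe how the capacity depends on $K$, $P$, $\kappa$ and the spectrum. They are not meant as numerical estimates.
\end{remark}

\section{On the Capacity of the Fading MAC with Symmetric Noisy CSIT and Complete CSIR}\label{sec-common}
The proof of Theorem~\ref{thm-outer} relies on the users being independent given the receiver's state, as does the converse in \cite{Sen}. We now show that this hypothesis cannot be dropped. Let the fading be i.i.d.\ and $P_k=P/K$, and suppose that \emph{every} encoder causally observes the same vector $\mathbf U_t=(U_{1,t},\dots,U_{K,t})$. Put $\rho^2=\kappa/(1+\kappa)$.

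\begin{theorem}\label{thm-common}
In this setting, for fixed $P>0$ and $\kappa$, the sum-rate capacity is $\log(\rho^2P\log K)+o(1)$ as $K\to\infty$, whether or not the receiver is told $\mathbf U$.
\end{theorem}
\begin{proof}
Let $\hat S_{k,t}=\rho^2U_{k,t}\sim\CN(0,\rho^2)$. The error $S_{k,t}-\hat S_{k,t}\sim\CN(0,1-\rho^2)$ is independent of $\mathbf U$.

\textbf{\textit{Converse}}
Give $\mathbf U$ to the receiver. The inputs are independent given $(\mathbf S,\mathbf U)$. Put $Z_t=1-\rho^2+\max_k|\hat S_{k,t}|^2$ and $\Pi_t=\sum_k\E[|X_{k,t}|^2\mid\mathbf U]$. The Gaussian entropy bound and Jensen's inequality give
\[
\frac1nI(\mathbf W;Y_{[n]}|\mathbf S,\mathbf U)\le\frac1n\sum_t\E\log(1+Z_t\Pi_t)\le\log\E Z_1+\log\big(\E[1/Z_1]+P\big).
\]
Here $\E Z_1\le1+\rho^2\log K$, and $\E[1/Z_1]\to0$ by bounded convergence. Fano's inequality gives the upper bound.

\textbf{\textit{Achievability}}
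The encoders jointly beamform the identity of the selected user. We drop the time index. Let $K'=\lfloor K/(\log K)^4\rfloor$ and $J=\arg\max_{k\le K'}|\hat S_k|$. Choose points $z_1,\dots,z_{K'}$ of a square grid in the unit disc, with mutual distances at least $1/(3\sqrt{K'})$. With independent $\tilde X_k\sim\CN(0,1)$, user $k$ sends
\[
X_k=\mu z_J\overline{\hat S_k}+\sqrt{P'}\,\tilde X_k1_{\{k=J\}},\qquad\mu^2=\frac1{K\log K},\quad P'=P-\frac2{\log K}.
\]
The expected total power is less than $P$. The coding and time-sharing argument of Theorem~\ref{thm-inner}, with $\ell=1$, shows that the sum-rate capacity is at least $I(\tilde{\mathbf X};Y|\mathbf S)$. The output is
\[
Y=\mu\rho^2Kz_J+\sqrt{P'}S_J\tilde X_J+N',\qquad N'=\mu z_J\Big(\sum_kS_k\overline{\hat S_k}-\rho^2K\Big)+N .
\]
Each $S_k\overline{\hat S_k}$ has mean $\rho^2$ and variance $\rho^2$, so $\E|N'|^2\le1+1/\log K$.

The points $\mu\rho^2Kz_j$ are at least $\rho^2(\log K)^{3/2}/3$ apart, while the rest of $Y$ has second moment $O(\log K)$. By Chebyshev's inequality, $J$ can be recovered from $Y$ with error probability $O((\log K)^{-2})$. Fano's inequality then gives $H(J|Y)=o(1)$. Therefore
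\begin{align*}
I(\tilde{\mathbf X};Y|\mathbf S)&\ge I(\tilde{\mathbf X};Y|\mathbf S,J)-H(J|Y)\\
&\ge h(Y|\mathbf S,\mathbf U,N)-h(N')-o(1)\ \ge\ \E\log(P'|S_J|^2)-o(1).
\end{align*}
By (\ref{eq-subh}), $\E\log|S_J|^2\ge\E\log|\hat S_J|^2$. Finally, $|\hat S_J|^2/\rho^2$ is the maximum of $K'$ independent unit exponential variables. Its expected logarithm is $\log\log K'+o(1)=\log\log K+o(1)$.
\end{proof}

\begin{remark}
Suppose that each encoder sees $\mathbf U_t$ only through further private white Gaussian noise, of any variance $\delta>0$. Apply Theorem~\ref{thm-outer} with $\kappa=1/\delta$, taking as $\Omega_k$ the shared noise on coordinate $k$ together with encoder $k$'s observations of the other coordinates. The sum-rate capacity is then at most $\log(1+P(1+1/\delta))+7$ for all $K$. Within this family of models, multiuser diversity is unbounded only when $\delta=0$.
\end{remark}

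\section{Conclusion and Remarks}\label{sec-conc}
We have studied the single-antenna Rayleigh fading MAC with complete CSIR and with CSIT corrupted by independent white Gaussian noises. Its sum-rate capacity was determined within a universal constant for i.i.d.\ and Gauss--Markov fading. The gain from CSIT is bounded in the number of users whenever the fading has a bounded spectral density, and for the Clarke--Jakes spectrum it is $\frac23\log\log K+O(1)$. For i.i.d.\ fading, a shared noisy observation restores the $\log\log K$ growth, so the loss is due to the asymmetry of the encoders' information. We have not determined the exact capacity, nor whether every unbounded spectral density gives an unbounded gain with causal CSIT.

\end{document}
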